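# Avoiding Undesired Future with a Wrong Model: Optimal Alteration Rates under Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehearsal methods address the avoiding undesired future (AUF) problem by altering variables as a process unfolds. We ask how many alterations are needed when the guiding model is wrong. Consider $d$ actionable variables generated in sequence by arbitrary mechanisms, and a desired region of probability $p$ under the model. Suppose that, without alterations, the true and modeled probabilities of every event agree within a known factor $\Gamma$. For **every finite** $\Gamma$, we prove that a policy based on the model alone reaches the region with probability one, using $O_\Gamma(\sqrt{d\log(e/p)})$ alterations in expectation. This holds if the agent sees each value before overriding it, and also without this preview for discrete variables whose nonzero conditional probabilities are bounded below. The worst-case dependence on $d$ and $p$ is optimal even for an exact model, for which a single decision can require $\Omega(d)$ alterations. Consequently, hidden confounding with a bounded likelihood ratio does not change the optimal rate. Our constant grows very quickly with $\Gamma$. We show that at least polynomial growth is unavoidable, although an agent that knows the truth pays only $O(\sqrt{\log(e\Gamma)})$.

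## 1 Introduction

"All models are wrong," wrote Box [1976]. For prediction, a bounded error has bounded consequences. For decision making this is much less clear, because actions move a system into situations that it would seldom visit on its own.

This issue is central to *rehearsal*, a framework for avoiding undesired futures [Zhou, 2022; Qin *et al.*, 2023]. Its premise is that good decisions need not wait for complete causal knowledge. Tao *et al.* [2025] introduced sequential decisions into the framework and argued that their advantage over single decisions survives imprecise modeling. Their theorem shows that, in a linear Gaussian model with sufficiently small coefficient errors, a new observation improves the inferred mean and covariance of the outcome. It leaves open how large the advantage in decision making is, and whether it survives errors that are not small.

We measure the advantage by the number of alterations needed for success. With an exact model, results on concentration of measure give the rate $\sqrt{d\log(1/p)}$ [Marton, 1986; Etesami *et al.*, 2020]. Their arguments do not carry over to a wrong model. A model that is correct within a factor of three on every event can be wrong by a factor exponential in the number of alterations once the agent acts.

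In this paper, we show that the rate nevertheless survives. Our contributions are the following.

- We prove that the exact-model rate is attainable under any fixed two-sided bound $\Gamma$ on the likelihood ratio between truth and model. We assume either preview or positivity (Section 2), but no parametric form.
- We deduce that the observational distribution suffices to attain this rate under hidden confounding that obeys such a bound.
- The general policy uses a finite table obtained from the minimax theorem. Under positivity and $\Gamma<e^\pi\approx23.1$, we show that no table is needed.
- For large $\Gamma$ and $d$, we prove a worst-case lower bound $\Omega(\min\{d,\Gamma^{1/122}\sqrt d\})$. Thus not knowing the truth costs a factor exponential in $\log\Gamma$, until the number of alterations becomes linear in $d$.

## 2 Background

This section describes the models and the decision problem.

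### 2.1 Structural Rehearsal Models

During a *season*, variables $V_1,\dots,V_d$ occur in this order, and each is observed once it has occurred. Their ranges are standard Borel spaces. Variables that affect each other mutually are treated as one vector-valued variable and are altered together.

We use a structural rehearsal model only through its conditional distributions $P_i(\cdot\mid V_{<i})$, whose joint law is $P$. The unknown true mechanisms are $P_i^*(\cdot\mid V_{<i})$, with joint law $P^*$.

**Definition 1.** The truth is *$\Gamma$-close* to the model if $\Gamma^{-1}P(E)\le P^*(E)\le\Gamma P(E)$ for every event $E$.

Equivalently, the densities $z_i=dP_i^*/dP_i$ satisfy
$$w_i:=z_1\cdots z_i\in[\Gamma^{-1},\Gamma]\qquad\text{for all } i. \tag{1}$$
Our policies generate laws that are absolutely continuous with respect to $P$, so we ignore $P$-null sets.

A model is *$\eta$-positive* if each actionable variable has a finite range and all of its nonzero conditional probabilities are at least $\eta$.

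### 2.2 The AUF Problem

The agent wants $(V_1,\dots,V_d)$ to fall in a measurable region $\mathcal S$. At step $i$, a *natural value* is drawn from $P_i^*(\cdot\mid V_{<i})$. If $V_i$ is actionable, the agent may replace this value by an alteration $Rh(V_i=y)$. Later variables respond to the altered history.

We consider two protocols.

- In the **blind** protocol, the agent decides without seeing the natural value, as in Tao *et al.* [2025].
- In the **preview** protocol, it sees the natural value first, as when a manager reviews a proposed discount.

To measure the difficulty of a task, set $v_d=\mathbf 1_{\mathcal S}$ and define backwards
$$v_{i-1}(V_{<i})=\begin{cases}\int v_i(V_{<i},y)\,P_i(dy\mid V_{<i}) & \text{if } V_i\text{ is actionable},\\ \operatorname{ess\,inf}_{y\sim P_i(\cdot\mid V_{<i})} v_i(V_{<i},y)&\text{otherwise.}\end{cases} \tag{2}$$
We call $p=v_0$ the *success level*. If all variables are actionable, then $v_i=P(\mathcal S\mid V_{\le i})$ and $p=P(\mathcal S)$. Otherwise, Eq. (2) treats the non-actionable variables pessimistically.

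## 3 The Proposed Approach

We first explain the difficulty, and then describe the alteration rule and the controller that directs it.

### 3.1 AUF with a Wrong Model

Let the model consist of independent fair signs. In the truth, as long as all signs so far are $+1$, the next sign is $+1$ with probability $1/3$ at odd steps and $3/4$ at even steps. After the first $-1$, all signs are fair. Then $w_i\in\{1/3,2/3,1,4/3\}$, so the truth is $3$-close.

Now alter the first $n$ odd variables to $+1$. The first $n$ even variables are all $+1$ with true probability $(3/4)^n$, while the model predicts $(1/2)^n$. An alteration removes a factor from the product in Eq. (1), and the remaining factors no longer cancel. Each attempt to correct the model's error can therefore permit further error.

### 3.2 Robust Multi-Stage Rehearsal

The approach has parameters $0<U\le1/(4\Gamma^2)$ and $0<\tau\le U^2$. Fix a history with $v_{i-1}>0$, and write $\langle\cdot\rangle$ for integration against $P_i(\cdot\mid V_{<i})$.

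**Score Decomposition.** For an actionable variable, define
$$c(y)=v_i(V_{<i},y)/v_{i-1}-1.$$
For a non-actionable variable, put $c=0$. In both cases $\langle c\rangle=0$.

Let $A_0=\{|c|>\tau\}$. With preview, take $A=A_0$ if $P_i(A_0)\le\tau$. In the blind protocol, take $A=\emptyset$ if $P_i(A_0)=0$. In all other cases, let $A$ be the whole range.

Let $b$ equal $c$ on $A$. On $A^c$, let it equal $\bar b$, the conditional mean of $c$ on $A^c$. Let $m=0$ on $A$ and $m=(c-\bar b)/(3\tau(1+\bar b))$ on $A^c$. Then
$$1+c=(1+b)(1+3\tau m),\qquad\langle b\rangle=\langle m\rangle=0,\qquad|m|\le1,\qquad|\bar b|\le\tau. \tag{3}$$
Thus $b$ describes large changes in the prospect of success, and $m$ describes small ones. Write $\sigma^2=\langle m^2\rangle$.

**Alteration Selection.** Define a symmetric function $g$ by $g(x,y)=1$ if $x\in A$ or $y\in A$, and otherwise by
$$g(x,y)=\begin{cases}|\bar b|+U(|m(x)|+|m(y)|)&\text{with preview},\\ U\|m\|_\infty&\text{in the blind protocol.}\end{cases}$$
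Given a direction $u\in\{-U,U\}$ and the natural value $x$, alter the variable with probability $\langle g(x,\cdot)\rangle$. Draw the new value from the distribution proportional to
$$\big(g(x,y)+b(y)+u\,m(y)\big)\,P_i(dy\mid V_{<i}). \tag{4}$$
This measure is nonnegative and has mass $\langle g(x,\cdot)\rangle\le1$. In the blind protocol $g$ is constant, so $x$ is not needed. For a non-actionable variable $g=0$, so no alteration occurs.

### 3.3 Retrospective Inference about the Error

The direction $u=U$ pushes toward the desired region, and $u=-U$ pushes away from it. We choose the direction from the observed effects of earlier pushes. A *controller* is a map $\phi$ from sequences over $\{-2,2\}$ of length less than $T$ to $\{-1,1\}$. There are finitely many controllers.

> **Algorithm 1: Robust Multi-Stage Rehearsal**
>
> **Input:** model $P$, region $\mathcal S$, parameters $U,\tau,T$, and a distribution $\Pi$ over controllers.
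>
> Repeat the following *episode* until the season ends. Draw $\phi\sim\Pi$, and for $j=1,\dots,T$ run one *block*:
>
> 1. Set $u=U\phi(\xi_1,\dots,\xi_{j-1})$ and $X=s=0$.
> 2. Process the next variable $V_i$ by Eq. (4). Add $m(V_i)$ to $X$ and $\sigma^2$ to $s$.
> 3. If $|X|<1$ and $s<1$, return to line 2.
> 4. Draw the *report* $\xi_j\in\{-2,2\}$ with mean $X$.

At the end of a block, $|X|\le2$ and $s\le2$. The algorithm uses only the model, whose quantities we assume can be evaluated exactly.

To construct $\Pi$, we apply retrospective inference to the model's own error $r=1/w$. The intuition is that reweighting by $r$ undoes the error. An error that harms the agent must therefore be correlated with the reports, which then reveal something about $r$. Since $r$ is bounded, this should not continue indefinitely. However, the agent's own pushes also move $r$. Appendix B constructs a convex potential of the first two posterior moments of $r$ that accounts for both effects.

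## 4 Theoretical Analysis

This section states the guarantees and their limits. All proofs are in the appendix.

**Effectiveness Analysis.** The main result places no smallness condition on $\Gamma$.

**Theorem 1.** *For every $\Gamma\ge1$ there are $C_\Gamma<\infty$ and parameters $U,\tau,T,\Pi$, depending only on $\Gamma$, with the following property. Take any model and region with success level $p>0$. Assume either the preview protocol, in which case put $\eta=1$, or the blind protocol with an $\eta$-positive model. Under every $\Gamma$-close truth, Algorithm 1 ends in $\mathcal S$ with probability one, and*
$$\mathbb E[\text{number of alterations}]\le C_\Gamma\sqrt{\frac{d\log(e/p)}{\eta}}. \tag{5}$$

Three remarks help to interpret the theorem.

- By Markov's inequality, a hard budget of $1/\delta$ times the bound gives success probability at least $1-\delta$.
- If a noisy outcome $Y$ follows $V_d$, take $\mathcal S$ to be the histories with modeled failure probability at most $\delta$. If the joint law including $Y$ is $\Gamma$-close, the true failure probability is at most $\Gamma^2\delta$.
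- Positivity cannot be dropped in the blind protocol. If each of $d$ independent variables causes failure with probability $1/d$, certain success requires altering all of them.

The theorem also applies when the causal relations are not identified.

**Corollary 1.** *Let $V_i=f_i(V_{<i},W,\epsilon_i)$, where the hidden variable $W$ and the noises are mutually independent. Let $P$ be the observational law of $(V_1,\dots,V_d)$, and suppose that the law given each value of $W$ is $\Gamma$-close to $P$. Under the other assumptions of Theorem 1, Algorithm 1 run with $P$ succeeds with probability one and satisfies Eq. (5).*

This follows by conditioning on $W$. The confounder may have any dimension and may affect every variable.

The proof of Theorem 1 establishes that $\Pi$ exists without writing it out. Its constants are also very large: the potential is doubly exponential in a polynomial of $\Gamma$. For moderate errors, a simpler rule suffices.

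**Theorem 2.** *Suppose that $\Gamma<e^\pi$, the protocol is blind, the model is $\eta$-positive, and $p>0$. For suitable $U,\tau$ depending only on $\Gamma$, using Eq. (4) with $u=U$ at every step gives the conclusions of Theorem 1.*

The number $e^\pi$ arises because the proof needs a solution of $2f''>1+(f')^2$ on $[-\log\Gamma,\log\Gamma]$. We do not claim that it is necessary for this rule.

**Optimality Analysis.** Two elementary examples put Eq. (5) in context. The first is the standard example showing that concentration bounds are tight. In the second, a *single decision* watches the unaltered season until a stopping time, and then fixes all of its alterations and their values at once.

**Proposition 1.** *Let the model be exact and consist of $d$ actionable independent fair signs.*

*(a) There is an absolute constant $p_0>0$ such that, for $2^{-d}\le p\le p_0$, some region of probability at least $p$ requires $\Omega(\sqrt{d\log(1/p)})$ expected alterations for success probability $3/4$, even with preview.*

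*(b) For even $d$, some region of probability $1/4$ requires at least $d/4$ expected alterations from any single decision with success probability at least $3/4$.*

For fixed small $p$ and fixed $\eta$, the worst-case costs of sequential and single decisions are thus $\Theta(\sqrt d)$ and $\Theta(d)$ at every fixed $\Gamma$. The next theorem shows that the error must still have a substantial effect on the constant.

**Theorem 3.** *There are absolute constants $c_0>0$, $\Gamma_0$ and $d_0$ such that the following holds for $\Gamma\ge\Gamma_0$ and $d\ge d_0$. In the model of $d$ actionable independent fair signs, there is a region with $P(\mathcal S)\ge3/4$ for which any policy, even with preview, that succeeds with probability at least $1/2$ under every $\Gamma$-close truth makes at least*
$$c_0\min\{d,\ \Gamma^{1/122}\sqrt d\}$$
*expected alterations under one of these truths.*

For comparison, an agent with preview that knows $P^*$ can couple each natural value optimally with the next value under $P^*(\cdot\mid\mathcal S)$. By the argument of Marton [1986], it always succeeds, with at most $\sqrt{(d/2)\log(1/P^*(\mathcal S))}$ expected alterations. Here $P^*(\mathcal S)\ge3/(4\Gamma)$. At $\Gamma=d^{61}$, that agent needs $O(\sqrt{d\log d})$ alterations, whereas an agent that knows only the model needs $\Omega(d)$.

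## 5 Related Work

Rehearsal learning [Zhou, 2022; Qin *et al.*, 2023] has been extended to alteration costs [Du *et al.*, 2024], nonparametric estimation [Du *et al.*, 2026], and models specified by an order [Y.-X. Tao *et al.*, 2026]. Our question comes from Tao *et al.* [2025]. Their error condition is not comparable with ours. We allow large nonlinear errors, but distinct Gaussian laws never have a two-sided bounded likelihood ratio.

The closest mathematical results concern the control of random processes by few changes [Lichtenstein *et al.*, 1989; Kalai *et al.*, 2018]. The preview protocol is the strongly adaptive model of Goldwasser *et al.* [2015]. In that model, Etesami *et al.* [2020] reach a set of probability $p$, except with probability $\delta$, using $O(\sqrt{d\log(1/(p\delta))})$ changes and polynomially many samples from the true process. Beigi *et al.* [2025] develop online transport from product distributions. These works assume knowledge of the true law or sampling access to it. To our knowledge, Theorem 1 is the first result to attain this rate, in expectation, for general processes known only up to an arbitrary bounded likelihood ratio.

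We borrow three ideas. The progress measure $\log v_i$ is used by Etesami *et al.* [2020]. Gentle biases proportional to martingale increments are used by Haitner and Karidi-Heller [2020]. Charging losses to posterior movement and then removing the prior by minimax duality comes from online learning [Russo and Van Roy, 2016; Bubeck *et al.*, 2015; Lattimore and Szepesvári, 2019]. The additional difficulty here is that the hidden quantity changes over time and is moved by the agent.

The condition in Corollary 1 is a trajectory-level analogue of the sensitivity model of Tan [2006]. Sequential sensitivity analysis seeks bounds on the value of a given policy [Kallus and Zhou, 2020; Namkoong *et al.*, 2020]. Ortega *et al.* [2021] explain how a predictive model is misled when it treats its own actions as evidence. Corollary 1 gives conditions under which such a model still suffices for acting at the optimal rate.

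## 6 Conclusion

Under preview or positivity, sequential rehearsal attains the optimal worst-case alteration rate for every fixed bound on the likelihood ratio between truth and model. This includes errors caused by bounded hidden confounding, and gives a precise sense in which avoiding an undesired future does not require causal identification. The exact growth of $C_\Gamma$, and an explicit controller for large $\Gamma$, remain open.

## A One-Step Estimates

Fix a history and a direction $u$. Write $z=z_i$, $r=1/w_{i-1}$, $r'(y)=r/z(y)$ and $\Delta=r'-r$. Define
$$\varepsilon=\langle\Delta^2\rangle,\qquad\theta=\langle m\Delta\rangle,\qquad\rho=\langle m^2r'\rangle,\qquad k=\langle\min\{|b|,b^2\}\rangle.$$
None of these depends on $u$. Since $r,r'\in[\Gamma^{-1},\Gamma]$,
$$\Gamma^{-2}\le z\le\Gamma^2,\quad|\Delta|\le\Gamma,\quad|z-1|\le\Gamma|\Delta|,\quad|\theta|\le\sigma\sqrt\varepsilon,\quad\sigma^2/\Gamma\le\rho\le\Gamma\sigma^2. \tag{6}$$

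**Lemma 1.** *Let $\mathbb E$ denote expectation over the actual value of $V_i$. Then:*

- *(a) $\mathbb E\Delta\ge u\theta-\sqrt{k\varepsilon}-\Gamma k$.*
- *(b) $\mathbb E\Delta^2\ge\varepsilon/(2\Gamma^2)-2k$.*
- *(c) $\mathbb E[r'm]\ge u\rho-9\Gamma^2U\sigma\sqrt\varepsilon$.*
- *(d) $|\mathbb Em|\le3\Gamma\sigma\sqrt\varepsilon+\sigma^2$ and $\mathbb Em^2\le2\Gamma^2\sigma^2$.*
- *(e) Almost surely $1+c>0$, and $\mathbb E\log(1+c)\ge k/3+3\tau\mathbb Em-18\Gamma^2\tau^2\sigma^2$.*
- *(f) The probability of an alteration is at most $3\Gamma^2\big(k/(\eta\tau^3)+\sigma/\sqrt\eta\big)$.*

*Proof.* By the symmetry of $g$, the actual value has the following density with respect to $P_i$:
$$q=\tilde z+b+um,\qquad\tilde z(y)=z(y)+\int g(x,y)\big(z(x)-z(y)\big)P_i(dx). \tag{7}$$
The function $\tilde z$ is an average of values of $z$. It has mean one and equals one on $A$. Hence $q=1+b=1+c$ on $A$, and $1/(2\Gamma^2)\le q\le2\Gamma^2$ on $A^c$.

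For $y\in A^c$, we have $\|g(\cdot,y)\|_2\le\sqrt\tau+3U\le4U$, with norms in $L^2(P_i)$. Thus $|\tilde z(y)-z(y)|\le4U(\|z-1\|_2+|z(y)-1|)$, and
$$\|(\tilde z-z)\mathbf 1_{A^c}\|_2\le8\Gamma U\sqrt\varepsilon. \tag{8}$$

(a) Symmetry gives
$$\langle\tilde z\Delta\rangle=r(\langle\tilde z/z\rangle-1)=\frac r2\iint g(x,y)\Big(\frac{z(x)}{z(y)}+\frac{z(y)}{z(x)}-2\Big)P_i(dx)P_i(dy)\ge0.$$
Splitting at $|b|=1$ gives $|\langle b\Delta\rangle|\le\sqrt{k\varepsilon}+\Gamma k$. The last term of $q$ contributes $u\theta$.

(b) We have $q\ge1/(2\Gamma^2)$ outside $\{b<-1/2\}$. That set has $P_i$-probability at most $4k$, and $\Delta^2\le\Gamma^2$.

(c) We have $\langle zr'm\rangle=r\langle m\rangle=0$. By Eq. (8), $|\langle(\tilde z-z)r'm\rangle|\le8\Gamma^2U\sigma\sqrt\varepsilon$. Finally, $|\langle br'm\rangle|=|\bar b\theta|\le\tau\sigma\sqrt\varepsilon$.

(d) Since $\langle bm\rangle=0$, we have $\mathbb Em=\langle(z-1)m\rangle+\langle(\tilde z-z)m\rangle+u\sigma^2$. Apply Eqs. (6) and (8). The second bound follows from $q\le2\Gamma^2$ on $A^c$.

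(e) The density $q$ vanishes where $c=-1$. It agrees with $1+b$ on $A$, so the two have the same mass on $A^c$, where $b$ is constant. Therefore
$$\mathbb E\log(1+b)=\langle(1+b)\log(1+b)-b\rangle\ge\Big\langle\frac{b^2}{2+2b/3}\Big\rangle\ge k/3.$$
Now use Eq. (3), part (d), and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$.

(f) With preview, the probability is at most $\Gamma^2\big(2P_i(A)+|\bar b|P_i(A^c)+2U\sigma\big)$. Since $k\ge\tau^2P_i(A_0)$, both choices of $A$ give $P_i(A)\le k/\tau^3$. If $A=A_0$, then $|\bar b|P_i(A^c)=|\langle c\mathbf 1_A\rangle|\le k/\tau$. Otherwise this term is absent.

In the blind protocol, either $A$ is the whole range and $k\ge\eta\tau^2$, or the probability is $U\|m\|_\infty\le\sigma/\sqrt\eta$. ∎

**Lemma 2.** *For any choice of directions, the season ends in $\mathcal S$ almost surely. Moreover, Eq. (5) follows from*
$$\mathbb E\sum_{i=1}^d(k_i+\sigma_i^2)=O_\Gamma(\log(e/p)). \tag{9}$$

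*Proof.* At actionable steps, $v_i$ stays positive by Lemma 1(e). At other steps it does not decrease. Thus $v_d=1$.

Put $\Lambda=\log(e/p)/\eta$. Lemma 1(f), Cauchy–Schwarz and Eq. (9) bound the expected number of alterations by $O_\Gamma(\Lambda+\sqrt{d\Lambda})$. This number is also at most $d$, and $\min\{d,\Lambda\}\le\sqrt{d\Lambda}$. ∎

## B Proof of Theorem 1

For the analysis, we complete the last episode with *virtual steps*. In a virtual step, $P_i$ is the law of a fair sign $y$, and $z=1$, $A=\emptyset$, $b=0$, $m(y)=y$ and $c=3\tau m$. The value is drawn with density $q=1+um$. Lemma 1(a)–(e) and the bounds on $q$ hold for these steps. Each virtual step ends a block, so at most $T$ are used.

### B.1 The Potential

On the rectangle $\mathcal B=[\Gamma^{-1},\Gamma]\times[0,\Gamma^2]$, define
$$F(N,M)=\exp\big(L(N+\psi(M))\big),\qquad\psi(M)=\frac{e^{2R(M-\Gamma^2)}}{2R},$$
where $R=10^9\Gamma^{18}$ and $L=2Re^{2R\Gamma^2}$. Write
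$$\alpha=\partial_NF=LF,\qquad\beta=\partial_MF=L\psi'F,\qquad\kappa=\beta/\alpha^2.$$
These three functions are bounded above and away from zero on $\mathcal B$, and $\beta\le\alpha$.

**Lemma 3.** *For all sufficiently small $\lambda>0$ and all $(N,M),(N',M')\in\mathcal B$,*
$$F(N',M')-F(N,M)\ge\alpha(N'-N)+\beta(M'-M)+2\lambda\Gamma|N'-N|-\frac{4\Gamma^2\kappa\lambda^2}R,$$
*where $\alpha,\beta,\kappa$ are evaluated at $(N,M)$.*

*Proof.* We have $\psi''=2R\psi'$ and $L\ge2R/\psi'$. The Hessian form of $F$ in the direction $(x,y)$ is
$$LF\big[L(x+\psi'y)^2+2R\psi'y^2\big]\ge\frac{2RLF}{\psi'}\big[(x+\psi'y)^2+(\psi'y)^2\big]\ge\frac{Rx^2}{\kappa}.$$
In particular, $F$ is strictly convex.

Choose a distance within which $\kappa$ changes by a factor of at most two. For two points within this distance, the first-order Taylor remainder is at least
$$\frac{R(N'-N)^2}{4\kappa}\ge2\lambda\Gamma|N'-N|-\frac{4\Gamma^2\kappa\lambda^2}R.$$
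For all other pairs, strict convexity and compactness bound the remainder below by a positive constant. This constant exceeds $2\lambda\Gamma^2$ for small $\lambda$. ∎

### B.2 One Block under a Prior

An *instance* consists of a model, a region with positive success level, a protocol, and a $\Gamma$-close truth. A *situation* is an instance together with a history at which $v>0$.

Draw a situation from any distribution that involves finitely many instances, and run one block with direction $u$. Write $\mathbb E^u$ for expectation over both the situation and the block. Let $r_0$ and $r_1$ be the values of $1/w$ at the start and end of the block, and let $\xi$ be its report. Set
$$N=\mathbb Er_0,\quad M=\mathbb Er_0^2,\quad N'=\mathbb E^u[r_1\mid\xi],\quad M'=\mathbb E^u[r_1^2\mid\xi],\quad K=\sum k_i.$$
All sums in this subsection run over the block.

**Lemma 4.** *There are $\lambda,U,D,\gamma>0$, depending only on $\Gamma$, such that for every $\tau\le U^2$ and every such distribution, some $u\in\{-U,U\}$ satisfies*
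$$G_u:=\mathbb E^u\big[\lambda X+DK+F(N',M')\big]-F(N,M)\ge\gamma.$$

*Proof.* Take $U=\lambda^{3/4}$ with $\lambda$ small. All asymptotic notation refers to $\lambda\to0$, with constants that depend only on $\Gamma$.

*Step 1: a drift inequality.* Fix $\alpha,\beta,\kappa$ at $(N,M)$. Within the block, consider
$$J=\alpha r+\beta r^2+\lambda rX/N,$$
where $X$ is the running sum. In one step, $J$ changes by
$$a\Delta+\beta\Delta^2+\lambda r'm/N,\qquad a=\alpha+2\beta r+\lambda X/N.$$
Before each step $|X|<1$, so $0\le a\le4\Gamma\alpha$ for small $\lambda$. By Lemma 1(a)–(c), the conditional expectation of this change is at least
$$u\Big(a\theta+\frac{\lambda\rho}N\Big)+\frac{\beta\varepsilon}{2\Gamma^2}-4\Gamma\alpha\sqrt{k\varepsilon}-(4\Gamma^2\alpha+2\beta)k-9\Gamma^3\lambda U\sigma\sqrt\varepsilon.$$
Apply the AM–GM inequality to the two terms containing $\sqrt\varepsilon$, spending $\beta\varepsilon/(8\Gamma^2)$ on each. For some $D=D(\Gamma)$, the result is at least
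$$u\Big(a\theta+\frac{\lambda\rho}N\Big)+\frac{\beta\varepsilon}{4\Gamma^2}-Dk-D\lambda^2U^2\sigma^2.$$
Put $Y=\sum(a_i\theta_i+\lambda\rho_i/N)$ and $e_u=\mathbb E^u\sum\varepsilon_i$. Since $\sum\sigma_i^2\le2$, summation gives
$$\mathbb E^u[J_{\rm end}-J_{\rm start}+DK]\ge u\mathbb E^uY+\frac{\beta e_u}{4\Gamma^2}-o(\lambda^2). \tag{10}$$

*Step 2: passing to the posterior.* Given the situation and the trajectory, $\xi$ has mean $X$. Hence
$$\mathbb E^u[r_1X]=\mathbb E^u[r_1\xi]=\mathbb E^u[N'\xi]\le N\,\mathbb E^uX+2\,\mathbb E^u|N'-N|.$$
Using $1/N\le\Gamma$, we obtain
$$\mathbb E^u[J_{\rm end}-J_{\rm start}]\le\mathbb E^u\big[\alpha(N'-N)+\beta(M'-M)+\lambda X+2\lambda\Gamma|N'-N|\big].$$
Together with Lemma 3 and Eq. (10), this yields
$$G_u\ge u\mathbb E^uY+\frac{\beta e_u}{4\Gamma^2}-\frac{4\Gamma^2\kappa\lambda^2}R-o(\lambda^2). \tag{11}$$

*Step 3: comparing the two directions.* Write $Y_0=\lambda\sum\rho_i/N$. By Eq. (6) and Cauchy–Schwarz,
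$$\lambda\Gamma^{-2}\sum\sigma_i^2\le Y_0\le2\lambda\Gamma^2,\qquad|Y-Y_0|\le6\Gamma\alpha\sqrt{\textstyle\sum\varepsilon_i}. \tag{12}$$
Thus $\mathbb E^uY^2=O(e_u+\lambda^2)$.

Both $Y$ and the stopping rule are the same functions of the situation and the trajectory under the two directions. The two one-step densities agree on $A$. On $A^c$ they differ by $2Um$, and both are at least $1/(2\Gamma^2)$. Their KL divergence is at most their $\chi^2$ divergence, which is at most $8\Gamma^2U^2\sigma^2$.

By the chain rule, the two laws of the block have KL divergence at most $16\Gamma^2U^2$. This also bounds the squared $L^2$ distance between the square roots of their densities. Cauchy–Schwarz gives
$$|\mathbb E^UY-\mathbb E^{-U}Y|\le4\Gamma U\sqrt{2\mathbb E^UY^2+2\mathbb E^{-U}Y^2}. \tag{13}$$

*Step 4: choosing the direction.* Suppose first that $e_u\ge\lambda^{5/4}$ for some $u$. Then $U|\mathbb E^uY|=O(\lambda^{1/8}e_u)$, so Eq. (11) gives $G_u=\Omega(\lambda^{5/4})$.

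Otherwise, both $e_U$ and $e_{-U}$ are less than $\lambda^{5/4}$. By Eq. (13),
$$U|\mathbb E^UY-\mathbb E^{-U}Y|=O(\lambda^{17/8})=o(\lambda^2).$$
Choose $u=U$ if $\mathbb E^UY\ge0$, and $u=-U$ otherwise. Then
$$G_u\ge U|\mathbb E^uY|+\frac{\beta e_u}{4\Gamma^2}-\frac{4\Gamma^2\kappa\lambda^2}R-o(\lambda^2). \tag{14}$$

Let $\bar s=\mathbb E^u\sum\sigma_i^2\le2$. At the end of the block, $X^2+\sum\sigma_i^2\ge1$. Each step raises $X^2$ in conditional expectation by at most $2|\mathbb Em|+\mathbb Em^2$. By Lemma 1(d) and $e_u\le1$,
$$1\le6\Gamma\sqrt{\bar se_u}+5\Gamma^2\bar s\le14\Gamma^2\sqrt{\bar s}.$$
Hence $\mathbb E^uY_0\ge\lambda/(200\Gamma^6)$ by Eq. (12). Two cases remain.

- If $|\mathbb E^uY|\ge\lambda/(400\Gamma^6)$, then Eq. (14) gives $G_u=\Omega(\lambda^{7/4})$.
- Otherwise, Eq. (12) gives $6\Gamma\alpha\sqrt{e_u}\ge\lambda/(400\Gamma^6)$. Therefore
$$\frac{\beta e_u}{4\Gamma^2}\ge\frac{\kappa\lambda^2}{4\cdot2400^2\,\Gamma^{16}}\ge\frac{40\Gamma^2\kappa\lambda^2}R,$$
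and Eq. (14) gives $G_u=\Omega(\lambda^2)$.

All estimates are uniform in $\tau$ and in the distribution of situations. Fixing a sufficiently small $\lambda$ proves the lemma. ∎

### B.3 Removing the Prior

With the constants of Lemma 4, fix
$$T=\Big\lceil\frac{2\max_{\mathcal B}F}\gamma\Big\rceil,\qquad\tau=\min\Big\{U^2,\frac\lambda{18D},\frac\gamma{72\Gamma^2\lambda}\Big\}.$$

**Lemma 5.** *There is a distribution $\Pi$ over controllers such that an episode started in any situation satisfies*
$$\mathbb E\sum_{j=1}^T(\lambda X_j+DK_j)\ge\gamma T/2, \tag{15}$$
*where $X_j$ and $K_j$ belong to block $j$.*

*Proof.* First fix a finitely supported prior on situations. After each sequence of reports, apply Lemma 4 to the conditional distribution of the current situation, and use the direction that it provides. This defines a controller, with arbitrary choices on sequences of probability zero.

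The pair $(N',M')$ of one block is the pair $(N,M)$ of the next, so the potential terms telescope. Averaged over the prior, the left side of Eq. (15) is therefore at least $\gamma T-\max_{\mathcal B}F\ge\gamma T/2$.

By the minimax theorem for finite games, each finite set of situations admits a distribution $\Pi$ that satisfies Eq. (15) on the whole set. For each situation, the distributions satisfying Eq. (15) form a closed subset of the finite-dimensional simplex of distributions over controllers. These subsets have the finite intersection property, so they have a common point. The family of all situations is determined by $\Gamma$, so this point can be chosen to depend only on $\Gamma$. ∎

### B.4 Completing the Proof

Let $Z$ be the sum of $\log(1+c)$ over one episode. Conditionally on the start of the episode, Lemma 1(e), Lemma 5 and the choice of $\tau$ give
$$\mathbb EZ\ge\frac13\mathbb E\sum_jK_j+3\tau\,\mathbb E\sum_jX_j-36\Gamma^2\tau^2T\ge\frac16\mathbb E\sum_jK_j+\frac{\tau\gamma T}\lambda.$$

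At each real step, $\log(1+c)\le\log(v_i/v_{i-1})$. The virtual steps contribute at most $3\tau T$ in total. Thus the sum of $Z$ over all episodes is at most $\log(1/p)+3\tau T$.

Let $n\le d$ be the number of episodes. Summing the conditional inequalities gives
$$\frac16\mathbb E\sum_{i=1}^dk_i+\frac{\tau\gamma T}\lambda\,\mathbb En\le\log(1/p)+3\tau T.$$
Since $\sum_i\sigma_i^2\le2Tn$, Eq. (9) holds. Lemma 2 completes the proof. ∎

## C Proof of Theorem 2

Let $H=\log\Gamma<\pi$, and choose $\omega>1$ with $\omega H<\pi$. On $[-H,H]$, take $f$ with $f'(x)=\tan(\omega x/2)$. Then
$$2f''>1+(f')^2,\qquad\text{and hence}\qquad f''\pm f'>0. \tag{16}$$
Put $Q=U/(3\tau)$. We bound the expected one-step increase of $Q\log v_i+f(\log w_i)$.

Write $x=\log w_{i-1}$, $t=\log z$ and $h=f(x+t)-f(x)$. Define
$$B_0=h-f'(x)(e^t-1),\qquad B_1=e^th-f'(x)(e^t-1).$$
The quantities $B_0$ and $w_{i-1}B_1$ are the first-order Taylor remainders of $w\mapsto f(\log w)$ and $w\mapsto wf(\log w)$. Both functions have positive second derivatives by Eq. (16). Thus $B_0,B_1\ge c_1t^2$ for some $c_1=c_1(\Gamma)>0$. Since $\langle z\rangle=1$, we also have $\langle h\rangle=\langle B_0\rangle$ and $\langle zh\rangle=\langle B_1\rangle$.

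*Steps with $A=\emptyset$.* Put $a=Um=Qc$ and $s=U\|m\|_\infty$, so that $q=(1-s)z+s+a$. We have $Q\log(1+c)\ge a-a^2/Q$. The expected increase is therefore at least $\langle\Psi\rangle-2\Gamma^2\langle a^2\rangle/Q$, where
$$\Psi=(1-s)B_1+a\big(h+(1-s)(e^t-1)\big)+a^2.$$
Uniformly in $x$,
$$\Psi=\tfrac12(f''+f')t^2+(1+f')at+a^2+O\big((s+|t|)(t^2+a^2)\big).$$
By Eq. (16), this quadratic form is uniformly positive definite. Hence there are $c_2\in(0,1)$ and $t_0>0$ such that $\Psi\ge c_2a^2$ whenever $|t|\le t_0$ and $U$ is small.

If $|t|>t_0$, then $B_1\ge c_1t_0^2$, which dominates the middle term of $\Psi$ for small $U$. The same bound follows. Fix such a $U$. For small $\tau$, the expected increase is at least $c_2U^2\sigma^2/2$. These steps have $k=0$ and include all non-actionable steps.

*Steps where $A$ is the whole range.* Now $q=1+c$, $b=c$ and $\sigma=0$. Use Lemma 1(e), and split $\langle ch\rangle$ at $|c|=1$. For some $C=C(\Gamma)$, the expected increase is at least
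$$Qk/3+c_1\langle t^2\rangle-C\big(\sqrt{k\langle t^2\rangle}+k\big).$$
This is at least $k$ when $\tau$ is small enough.

The total increase over the season is at most $Q\log(1/p)+\max f-\min f$. This proves Eq. (9), and Lemma 2 applies. ∎

## D Proof of Proposition 1

(a) Let $\mathcal S=\{\sum_iV_i\ge B\}$ with $B=c_3\sqrt{d\log(1/p)}$. For sufficiently small absolute constants $c_3$ and $p_0$, the standard lower bound on binomial tails gives $P(\mathcal S)\ge p$.

The natural values have a nonpositive sum with probability at least $1/2$. A policy that succeeds with probability $3/4$ therefore makes at least $B/2$ alterations with probability at least $1/4$.

(b) Let $\mathcal S$ require the product of the signs in each half of the season to be $+1$.

Suppose that the decision is made before $V_{d/2}$ occurs. Then the second product is a fair sign unless the whole second half is altered.

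The event that the decision is made later is determined by $V_{<d/2}$ and the agent's randomness. On this event, the first product is unaltered and is a fair sign.

The success probability is thus at most $\frac12+\frac12\Pr(\text{at least }d/2\text{ alterations})$, which proves the claim. ∎

## E Proof of Theorem 3

**The region.** Let $n$ be the largest integer with $n^{61}\le\Gamma$ and $n\log n\le d/12800$. Choose $\Gamma_0$ and $d_0$ so that $n\ge8$. Put
$$h=\log n,\qquad\ell=\lfloor d/(2n)\rfloor\ge3200h,\qquad B=2\sqrt{h\ell},\qquad\mu=3B/\ell\le1/2.$$
Divide the season into $n$ rounds. Each round consists of a *recovery segment* followed by a *test segment*, both of length $\ell$. Leftover variables are fair and play no role.

Let $\mathcal S$ require all partial sums within every test segment to lie in $[-B,B]$. The maximal Hoeffding inequality gives $P(\mathcal S)\ge1-2ne^{-2h}\ge3/4$.

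**The truth.** Fix a policy. We define the true conditional distributions recursively.

Call a step in a recovery segment *guarded* if the policy alters it with probability greater than $1/15$, conditionally on $V_{<i}$ and on the natural value being $+1$. Given $V_{<i}$, the natural value is independent of the policy's private state. This probability therefore depends only on the distributions already defined for earlier steps. On histories of probability zero, classify the step arbitrarily.

Let $x=\log w$ along the actual history. Natural values are fair, with two exceptions.

1. At an unguarded recovery step with $x<0$, the natural value is $+1$ with probability $3/4$. Call such a step a *bet*.
2. If $x\ge0$ at the start of a test segment, its natural values are independent with mean $\mu$. Call such a segment *biased*.

If a constraint of $\mathcal S$ is violated, or if $x<-60h$, the truth *freezes*: all subsequent natural values are fair.

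**The truth is $\Gamma$-close.** For $|t|\le1/2$, we have $t-t^2\le\log(1+t)\le t-t^2/3$. Also $\mu B=12h$ and $\mu^2\ell=36h$.

During a biased segment, up to and including a first violation, the change in $x$ therefore lies in $[-49h,13h]$. If the segment ends without a violation, the total change is at most zero. Bets occur only when $x<0$, and change $x$ by $\log(3/2)$ or $-\log2$.

It follows that $-61h\le x\le14h$ on every history. Since $e^{61h}\le\Gamma$, the truth is $\Gamma$-close.

**Recovery is fast unless it is guarded.** A *recovery phase* starts when a biased segment ends with $x<0$, and lasts until $x\ge0$ or the season ends. There are at most $n$ phases, and each starts with $x\ge-49h$. During a phase, $x$ changes only through bets.

At a bet, the actual value is $+1$ with probability at least $(3/4)(14/15)=0.7$. Moreover,
$$0.7\,(2/3)^{1/4}+0.3\cdot2^{1/4}<e^{-1/100}.$$
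Thus $\exp(-x/4+j/100)$ is a supermartingale during the phase, where $j$ counts its bets. By Ville's inequality, except with probability $n^{-2}$, we have $-x/4+j/100\le15h$ throughout the phase. In that case $x\ge-60h$ throughout, and the phase contains at most $1600h\le\ell/2$ bets.

**Counting alterations.** Draw the natural values of each biased segment at its start. By Hoeffding's inequality, their sum is at least $2B$ except with probability $n^{-2}$.

With probability at least $1/2-2/n\ge1/4$, the policy succeeds and none of these exceptional events occurs. The truth then never freezes, and each round falls into one of two cases.

- If its test segment is biased, the policy reduces a sum of at least $2B$ to at most $B$. This takes at least $B/2$ alterations.
- Otherwise, $x<0$ throughout its recovery segment, so every unguarded step there is a bet. At least $\ell/2\ge B/2$ of its steps are therefore guarded.

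At a guarded step the natural value is fair, so an alteration occurs with conditional probability at least $1/30$. The expected number of guarded steps is thus at most $30$ times the expected number of alterations. Consequently,
$$31\,\mathbb E[\text{number of alterations}]\ge\frac{nB}8\ge\frac{\sqrt{dn\log n}}8.$$
By the maximality of $n$, either $n+1>\Gamma^{1/61}$ or $(n+1)\log(n+1)>d/12800$. The right side is $\Omega(\Gamma^{1/122}\sqrt d)$ in the first case and $\Omega(d)$ in the second. ∎
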